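# RAISING A WEIGHT CAN BACKFIRE: EXPONENTIAL LOWER BOUNDS FOR MONOTONE PREFERENCE RESPONSE IN SMOOTH TCHEBYCHEFF BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smooth Tchebycheff aggregation lets a user steer a multi-objective bilevel solver through preference weights. Its stationary points can be found with polynomially many stochastic first-order calls. At its global minimizers, raising the weight of an objective never increases that objective. We show that stationarity and this monotone response together require exponentially many calls.

We consider $m$ smooth nonconvex objectives lying above the reference point, a fixed temperature, one fixed weight, and two levels for every other weight. Suppose a solver makes $N\le c2^m$ calls per preference and reaches mean squared gradient norm $1/(m\,\mathrm{polylog}N)$. Then, on some instance, an $\Omega(\log^{-3}N)$ fraction of all single-weight increases make the favored objective worse in expectation. At sufficiently small inverse-polynomial tolerances, the complexity of avoiding such reversals is $2^m$ up to polynomial factors.

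For solvers that return approximate second-order stationary points within $2^{cm}$ calls, the preferences can be almost completely inverted. Nearly all emphasized objectives then end near the top of their range, and nearly all others near the bottom. Under linear scalarization, this inversion can be avoided with polynomially many exact second-order calls.

## 1 INTRODUCTION

Multi-objective bilevel optimization seeks a shared parameter that balances several losses, each evaluated at the solution of its own training problem:

$$\min_x\ (\phi_0(x),\dots,\phi_{m-1}(x)),\qquad \phi_i(x)=f_i(x,y_i^*(x)),\qquad y_i^*(x)=\arg\min_y g_i(x,y).\tag{P}$$

Given weights $w$, a reference point $r$ and a temperature $\tau$, the smooth Tchebycheff objective is

$$\Phi(x)=\tau\log\sum_i\exp\big(w_i(\phi_i(x)-r_i)/\tau\big).$$

For weights in a fixed box $[c_1,c_2]^m$, the FOSMO method attains $\mathbb E\|\nabla\Phi\|^2\le\epsilon$ with $\widetilde{\mathcal O}(m^{7/2}\epsilon^{-5/2})$ stochastic first-order calls (Anonymous, 2027, Corollary 2).

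The experiments of that paper rely on a further property. To obtain a good model for task $i$, they give it weight $0.82$ and give the other tasks $0.02$. This presumes that emphasizing an objective helps it. Global minimizers justify the presumption in the weak sense that emphasis never hurts. A stationarity guarantee, however, concerns one run at a time. We ask whether any efficient solver can offer both guarantees.

A negative answer has to overcome two difficulties. **a) Every stationary point is admissible.** The solver promises nothing about objective values. It may return poor local minimizers or saddle points chosen only to make its runs agree. **b) Rare failures say little.** Hiding a better basin at a single preference vector would force a failure that almost no user sees. An informative lower bound must hold for random preferences.

Our contributions are as follows. They concern weights with two levels, one weight being held fixed.

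- We prove that stationarity forces reversals. With $N\le c2^m$ calls and mean squared gradient norm $1/(m\,\mathrm{polylog}N)$, the fraction of reversed comparisons is $\Omega(\log^{-3}N)$ on some instance. The mean reversal is $\Omega(\log^{-4}N)$. This holds for randomized solvers with exact derivatives.
- We construct instances on which approximate second-order stationary points found within $2^{cm}$ calls invert almost all preferences. Linear scalarization has no such obstruction.
- We give upper bounds in the stochastic bilevel model, when the objectives with adjustable weights are bounded. One matches the factor $2^m$. Another shows that, on a transformed loss scale, a fixed tolerance on the mean reversal costs only polynomially many calls in $m$.

## 2 RELATED WORK

**First-Order Bilevel Optimization.** Kwon et al. (2023) analyzed the penalty gradient on which FOSMO builds. For one objective, and in the squared-norm convention used here, Chen et al. (2026) obtain a single-loop $\mathcal O(\epsilon^{-2})$ bound under mean-square smoothness. Gu et al. (2026) prove an $\Omega(\epsilon^{-3})$ lower bound without that condition. These results concern the accuracy of a single run.

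**Preference Control.** Lin et al. (2024) developed smooth Tchebycheff scalarization for gradient-based learning. Monotonicity of exact minimizers is an instance of monotone comparative statics (Topkis, 1978). In reinforcement learning, de las Heras Molins et al. (2026) propose correlation-based measures of how outcomes respond to preferences. We know of no earlier oracle lower bound for monotone response among stationary points.

**Black-Box Mechanism Design.** The closest results come from mechanism design, where monotone response characterizes truthfulness. Hartline & Lucier (2010) restore monotonicity on average for linear objectives. Chawla et al. (2012) rule out efficient transformations that are monotone at every input and preserve worst-case approximation. They also prove a Bayesian impossibility for makespan, which anticipates our contrast between linear and maximum-type aggregation. Gergatsouli et al. (2019; 2020) and a recent preprint (arXiv:2612.35189) give further query lower bounds.

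Those lower bounds ask a transformation to preserve the value achieved by a given algorithm. Ours require no value guarantee. They also tolerate violations of both monotonicity and stationarity, as long as these are small on average over the inputs. We borrow the idea of hiding the outcomes needed for a repair from Chawla et al. Hidden paths in continuous lower bounds go back to Hirsch et al. (1989). Our upper bounds adapt the exchange idea of Hartline and Lucier and the approachability argument of Blackwell (1956).

## 3 PRELIMINARIES

Fix $0<c_1<c_2$ and $\tau>0$. Put $n=m-1$, and translate the objectives so that $r=0$. Objective $0$ always has weight $c_1$. A preference $b\in\{0,1\}^n$ gives objective $i\in[n]$ weight $c_2$ if $b_i=1$, and weight $c_1$ otherwise. Write $\Phi_b=\tau\log\Psi_b$. Then

$$\Psi_b=\sum_{i=0}^n\Gamma(\phi_i)+\sum_{i=1}^nb_i\Lambda(\phi_i),\qquad \Gamma(y)=e^{c_1y/\tau},\qquad \Lambda(y)=e^{c_2y/\tau}-e^{c_1y/\tau}.\tag{1}$$

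On $[0,\infty)$ we have $\Lambda'\ge(c_2-c_1)/\tau$.

**Definition 1** (Solver). *A solver is a randomized algorithm that receives $b$, queries the instance, and returns a point $x_b$. Its cost $N$ is the maximum number of oracle calls in one run.*

Runs may share a random seed. Any shared preprocessing of the instance counts toward $N$.

**Definition 2** (Response). *Let $b^{i\to0}$ and $b^{i\to1}$ denote $b$ with its $i$-th bit set to $0$ and $1$. The response of objective $i$ is*

$$D_i(b)=\mathbb E\,\phi_i(x_{b^{i\to1}})-\mathbb E\,\phi_i(x_{b^{i\to0}}).$$

*The comparison $(b,i)$ is reversed if $D_i(b)>0$. For uniform $b$ and $i$, the mean response is $\mathcal R=\mathbb E D_i(b)$ and the mean reversal is $\mathcal R_+=\mathbb E[D_i(b)]_+$. A superscript $\Lambda$ means that $\phi_i$ is replaced by $\Lambda(\phi_i)$.*

Global minimizers have no reversals when the objectives are nonnegative. Indeed, let $x^0$ and $x^1$ minimize $\Psi_{b^{i\to0}}$ and $\Psi_{b^{i\to1}}$. Adding their optimality inequalities and using (1) gives $\Lambda(\phi_i(x^1))\le\Lambda(\phi_i(x^0))$.

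**Definition 3** (Second-order stationarity). *A point is $\delta$-second-order stationary for $F$ if $\|\nabla F\|\le\delta$ and $\nabla^2F\succeq-\delta I$ there.*

## 4 CONSTRUCTION AND ANALYSIS

We describe two families of hard instances and then state the results. Complete proofs are in Appendices B and C.

### 4.1 CONSTRUCTION

By (1), $\Psi_b$ is affine in $b$. We therefore design *landscapes*

$$G_\beta(z)=V(z)+\ell_0(z)+\sum_{i=1}^k\beta_i\ell_i(z),\qquad \beta\in\{0,1\}^k,\tag{2}$$

where $V$ is a confining term and the $\ell_i$ are bounded. Lemma 3 converts landscapes into objectives, with $\phi_i$ an increasing function of $\ell_i$.

Set $\rho=k^{-8}$, $\delta=k^{-12}$ and $\chi(u)=[1-9\|u\|^2]_+^3$. The *cell* of a vertex $a\in\{0,1\}^k$ is $\{u:\|u-a\|<1/2\}$. Distinct cells are disjoint. Fix two smooth functions:

- a saturation $s$, equal to the identity on $[-3,3]$ and constant near $\pm\infty$, with $0\le s'\le1$ and $|s|\le4$;
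- a nondecreasing step $\omega$, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$.

**The path landscape.** Some vertices $a$ are *active*, and each has a target $\pi(a)\in\{0,1\}^k$. Let $i_1<\dots<i_T$ be the coordinates where $a$ and $\pi(a)$ differ. Flipping them in order gives a path $a=v_0,\dots,v_T=\pi(a)$. Put $d_i=|\beta_i-a_i|$, which is affine in $\beta$, and define

$$\Pi_a(\beta,t)=\sum_{i\notin\{i_1,\dots,i_T\}}d_i+\sum_{l=1}^T\big[d_{i_l}\omega(l-t)+(1-d_{i_l})\omega(t-l)\big],$$

$$E_a(\beta,t)=-1+\frac{t^2}{k^2}+\sum_{l=1}^Td_{i_l}\Big(\frac{2l-1-2t}{k^2}-\frac1k\Big)+2\Pi_a(\beta,t),$$

$$Q_\beta(u,t)=\big(1-\omega(|t|/k-1)\big)\sum_{a\text{ active}}\chi(u-a)E_a(\beta,t).$$

For $z=(u,t,\alpha)\in\mathbb R^{k+2}$ and $P(\alpha)=\frac12[\alpha]_+^2+\frac12k^{13}[\alpha]_-^2$, set

$$G_\beta(z)=\frac\rho2(\|u\|^2+t^2)+P(\alpha)-\rho\sum_i\beta_is(u_i)+s(\alpha)Q_\beta(u,t).\tag{3}$$

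Let $U_a=\{\beta:E_a(\beta,t)<0\text{ for some }t\}$. The path of $a$ is *clean* if it avoids $U_{a'}$ for every other active $a'$.

**The inversion landscape.** Here $k=n$ and $z=u\in\mathbb R^n$. Fix $\eta\in(0,1)$, let $K=\lceil4/\eta\rceil$, and let $M$ be a large integer constant. Each vertex $a$ receives a vector $h(a)$. If $a_i=1$, then $h_i(a)=-1$. All other entries are independent, with

$$h_i(a)=\begin{cases}-M&\text{with probability }1-1/K,\\ (K-1)M+K&\text{with probability }1/K.\end{cases}$$

These entries have mean $1$. Define

$$E_a(b)=\langle b-a,h(a)\rangle-\lfloor\eta n/6\rfloor-\tfrac12,$$

$$G_b(u)=\frac\rho2\|u\|^2-\rho\sum_ib_is(u_i)+\sum_a\chi(u-a)E_a(b).\tag{4}$$

### 4.2 MAIN RESULTS

The first assumption collects Assumptions 1–3 of Anonymous (2027).

**Assumption 1** (Bilevel model). *Each $f_i$ has a Lipschitz gradient and is Lipschitz in $y$, and each $\nabla\phi_i$ is bounded. Each $g_i$ has a Lipschitz gradient and Hessian and is strongly convex in $y$. Sample values and gradients are unbiased with bounded variance, and sample gradients are uniformly Lipschitz.*

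**Assumption 2** (Range and initialization). *All $\phi_i$ are nonnegative, and $\phi_i\le\bar\phi$ for $i\in[n]$. The initial points satisfy $\|y_i^0-y_i^*(x_0)\|\le\Delta$ and $\Phi_b(x_0)\le\tau\log m+\Delta$ for every $b$.*

Since $\Phi_b\ge\tau\log m$, the initial gap is at most $\Delta$. We call an instance *regular* if $f_i(x,y)=\phi_i(x)$, $g_i(x,y)=y^2/2$, the oracle is exact, and each $\phi_i$ and $\nabla\phi_i$ is $1$-Lipschitz. Regular instances satisfy Assumption 1, so lower bounds for them apply to the whole bilevel class.

**Theorem 1.** *There are constants $c,C,k_0>0$, depending only on $c_1,c_2,\tau$, with the following property. Let $k_0\le k\le n$, and consider any solver of cost $N\le c2^k$. There is a regular instance, satisfying Assumption 2 with $\bar\phi,\Delta\le C$, on which either*

$$\mathbb E\|\nabla\Phi_b(x_b)\|^2>\frac1{nk^C}\qquad\text{for uniform }b,$$

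*or*

$$\Pr_{b,i}[D_i(b)>0]\ge\frac c{k^3}\qquad\text{and}\qquad\min\{\mathcal R_+,\mathcal R_+^\Lambda\}\ge\frac c{k^4}.$$

In particular, take $k=\Theta(\log m)$. Any solver of polynomial cost that guarantees mean squared gradient norm $m^{-2}$ reverses an $\Omega(\log^{-3}m)$ fraction of the comparisons on some instance.

**Corollary 1.** *Let $n\ge k_0$, let $\epsilon\le n^{-C-1}$, and let $\gamma>0$ be sufficiently small. Suppose a solver guarantees $\mathbb E\|\nabla\Phi_b(x_b)\|^2\le\epsilon$ and $\min\{\mathcal R_+,\mathcal R_+^\Lambda\}\le\gamma$ on these instances. Then its cost is $\Omega(2^{\min\{n,(c/\gamma)^{1/4}\}})$.*

Avoiding strict saddle points makes the failure much larger.

**Theorem 2.** *For every $\eta\in(0,1)$ there are constants $\bar\phi,\Delta,c,C,n_0>0$, depending only on $\eta,c_1,c_2,\tau$, with the following property. Let $n\ge n_0$, and consider any solver of cost at most $2^{cn}$. There is a regular instance with $1$-Lipschitz Hessians, satisfying Assumption 2, on which the following holds with probability at least $1-2^{-cn}$ over uniform $b$ and the seed. If $x_b$ is $n^{-C}$-second-order stationary for $\Phi_b$, then all but $\eta n$ indices $i\in[n]$ satisfy*

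$$\phi_i(x_b)\ge(1-\eta)\bar\phi\ \text{ if }b_i=1,\qquad\phi_i(x_b)\le\eta\bar\phi\ \text{ if }b_i=0.$$

*The solver may query exact Hessians.*

For a solver that always returns such points, the identity $\mathcal R=2\mathbb E[(2b_i-1)\phi_i(x_b)]$ gives $\mathcal R\ge(1-5\eta)\bar\phi$ for large $n$. Global minimizers of the same instance have $\mathcal R\le0$. The inversion depends on the choice of scalarization.

**Proposition 1.** *Consider regular instances with $1$-Lipschitz Hessians that satisfy Assumption 2. For $\gamma,\delta'\in(0,1)$, some solver returns $\delta'$-second-order stationary points of $\sum_iw_i\phi_i$, has $\mathcal R\le\gamma$, and uses $\mathrm{poly}(m,1/\gamma,1/\delta')$ exact second-order calls.*

Our last result shows how close Corollary 1 is to optimal.

**Theorem 3.** *Under Assumptions 1 and 2, let $\epsilon,\gamma\in(0,1)$. There are stochastic, fully first-order solvers with $\mathbb E\|\nabla\Phi_b(x_b)\|^2\le\epsilon$ for every $b$ and with, respectively,*

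*(a) $D_i(b)\le\gamma$ for all $b$ and $i$, at cost $2^m\,\mathrm{poly}(m,1/\epsilon,1/\gamma)$;*

*(b) $\mathcal R_+^\Lambda\le\gamma$, at cost $(m/\gamma)^{\mathcal O(\gamma^{-2})}\,\mathrm{poly}(1/\epsilon)$.*

*The hidden constants depend on $c_1,c_2,\tau$ and on the constants in the assumptions.*

**Proof Sketch.** The lower bounds rest on two descriptions of stationary points, both valid for large $k$.

**Lemma 1.** *In the path landscape, $U_a$ contains the path of $a$, and $|U_a|\le100k$. Suppose this path is clean, $\beta=v_j$, and $\|\nabla G_\beta(z)\|\le\delta$. Then $z$ can be assigned one of two types:*

- *shallow: $\ell_i(z)=\mathcal O(k^{-3})$ for all $i\in[k]$;*
- *deep: $u$ lies in the cell of $a$, and for $l\in\{j,j+1\}\cap[T]$,*
$$(1-2a_{i_l})\,\ell_{i_l}(z)=-\frac{1+j/k}{k}+\mathcal O(k^{-2}).$$

*If $j=0$, then $z$ is deep.*

Stationarity thus forces a deep output at the start of a path. Passing from a deep output to a shallow one reverses the comparison on that edge. Staying deep until the end requires the solver to recover $a$ from the random vertex $\pi(a)$.

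**Lemma 2.** *In the inversion landscape, every $\delta$-second-order stationary point of $G_b$ lies within $n^{-4}$ of a vertex $a$ with $E_a(b)<0$.*

A solver with too few calls sees only typical vectors $h(a)$. For these, $E_a(b)<0$ forces $a$ to be close to $b$. Almost all de-emphasized objectives then receive the lowest entry, $-M$.

## 5 CONCLUSION

The polynomial stationarity guarantee of FOSMO cannot be supplemented with monotone preference response at a cost polynomial in $m$ and the inverse tolerances. This holds for any algorithm and without noise. For second-order stationary points, even the sign of the mean response cannot be guaranteed at polynomial cost.

These are worst-case results over the full cube of two-level preferences. They do not contradict experiments on a short list of preferences, for which the procedure in Theorem 3(a) costs only the length of the list times a polynomial. We leave open whether Theorem 2 extends to first-order stationary points, and whether Theorem 3(b) holds for $\mathcal R_+$ itself. The gap between the exponents $\gamma^{-1/4}$ and $\gamma^{-2}$ also remains.

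## A NOTATIONS

We write $[y]_\pm=\max\{\pm y,0\}$, and $\odot$ for the coordinatewise product. Higher derivatives are measured in operator norm. The constants $c,C>0$ may change between occurrences. They depend only on the parameters allowed in the statement being proved. Throughout, $k$ is sufficiently large.

A landscape (2) is *admissible*, with constants $L,L'>0$, if:

- $V(z)=\sum_j(A_j^+[z_j]_+^2+A_j^-[z_j]_-^2)$ with $A_j^\pm\in[k^{-C},k^C]$;
- $|\ell_0|\le Ck$, and $-L\le\ell_i\le L'$ for $i\ge1$;
- every $\ell_i$, its gradient and its Hessian are $k^C$-Lipschitz.

We put $\sigma(\ell)=\Lambda^{-1}(L+1+\ell)$. This function is smooth with positive derivative on $[-L,L']$.

In (3), $Q_\beta$ vanishes for $|t|\ge4k$. For $|t|\le4k$ we have $E_a=\mathcal O(k)$, and each coefficient of $\beta_i$ in $E_a$ has absolute value at most $2+11/k$. Hence (3) is admissible with $L=L'=9$. Likewise, (4) is admissible with $L=M+1$ and $L'=(K-1)M+K+1$.

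## B MAIN THEORETICAL PROOFS

### B.1 Auxiliary Lemmas

**Lemma 3** (Realization). *Split $[n]$ into $B=\lfloor n/k\rfloor$ blocks of size $k$ and a remainder. Give each block $\nu$ an admissible landscape $G^\nu$ in its own variable $z^\nu$, all with the same $V$ and the same constants. There is a regular instance in the variable $x=k^C(z^1,\dots,z^B)$ with the following properties.*

1. *$\phi_i=\sigma(\ell_i)$ for $i\in[n]$, where $\ell_i=0$ on the remainder. Assumption 2 holds with $x_0=0$, $\bar\phi=\sigma(L')$ and constant $\Delta$.*
2. *Oracle answers at $x$ depend on the landscapes only through an arbitrarily small neighborhood of the corresponding points $z^\nu$.*
3. *If $J$ blocks have $\|\nabla G^\nu_{b^\nu}(z^\nu)\|>\delta$, then $\|\nabla\Phi_b(x)\|^2\ge J/(n^2k^C)$.*
4. *If $k=n$ and $V$ is quadratic, then the $\phi_i$ have $1$-Lipschitz Hessians. Moreover, every $n^{-C}$-second-order stationary point of $\Phi_b$ corresponds to a $\delta$-second-order stationary point of $G_b$.*

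**Lemma 4** (Descent). *Under Assumptions 1 and 2, all $\phi_i(x)$ and $\nabla\Phi_b(x)$ can be estimated to accuracy $\iota$, with failure probability $p$, using $\mathrm{poly}(m,1/\iota,\log(1/p),\log(2+\|x-x_0\|))$ stochastic first-order calls. Given accurate estimates, there is a routine $\mathrm{Descend}(b,x)$ that starts at $x$ and stops at a point with $\|\nabla\Phi_b\|^2\le\epsilon/2$. Each of its steps has length $\mathcal O(1)$ and lowers $\Psi_b$ by at least $cm\epsilon$.*

For functions of $(b,i)$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to the uniform distribution.

**Lemma 5** (Warm starts along a walk). *Suppose Assumption 2 holds and $\mathrm{Descend}$ never increases $\Psi_b$. Let $\theta_i(b)\in[0,1]$ not depend on $b_i$, and suppose independent coins with these biases are available. For each integer $S\ge1$, some solver uses at most $S$ coins and $S$ calls to $\mathrm{Descend}$, returns an output of $\mathrm{Descend}(b,\cdot)$, and satisfies $\langle\theta,D^\Lambda\rangle\le Cm/S$.*

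### B.2 Proof of Theorem 1

Use the path landscape in every block of Lemma 3. In each block, activate each vertex independently with probability $\kappa=1/(400k^2)$, and draw independent uniform targets.

We may assume $\mathbb E\|\nabla\Phi_b(x_b)\|^2\le1/(nk^C)$ on every resulting instance, since otherwise the first alternative holds. We have $B\ge n/(2k)$. If the exponent $C$ in the theorem is large enough, Lemma 3(3) therefore gives

$$\mathbb E J/B\le k^{-4}.\tag{5}$$

**Step 1: one clean path.** Fix the instance, a block $\nu$, and the preference bits $b'$ outside that block. Consider a clean path $v_0,\dots,v_T$ starting at $a$. For the run with input $(v_j,b')$, define

$$p_j=\Pr[\|\nabla G^\nu_{v_j}(z^\nu)\|>\delta],\qquad q_j=(1+j/k)\Pr[z^\nu\text{ is deep}].$$

Lemma 1 gives $q_0=1-p_0$. For $l\in[T]$, put

$$X_l=-k(1-2a_{i_l})\frac{\phi_{i_l}-\sigma(0)}{\sigma'(0)}.$$

Let $j\in\{l-1,l\}$. By Lemma 1 and Taylor's formula, $X_l=1+j/k+\mathcal O(1/k)$ at deep outputs and $X_l=\mathcal O(k^{-2})$ at shallow outputs. Everywhere, $X_l=\mathcal O(k)$. Writing $\mathbb E_j$ for the expectation in the run at $v_j$, we obtain

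$$\mathbb E_jX_l=(1+\mathcal O(1/k))q_j+\mathcal O(k^{-2}+kp_j).$$

For either value of $a_{i_l}$, the response on the edge $\{v_{l-1},v_l\}$ equals

$$D^{(l)}=\frac{\sigma'(0)}k(\mathbb E_{l-1}X_l-\mathbb E_lX_l).$$

Consequently,

$$q_{l-1}\le(1+C/k)q_l+C\big(k[D^{(l)}]_++k^{-2}+kp_{l-1}+kp_l\big).$$

Iterate this inequality $T\le k$ times. The accumulated factor is at most $e^C$, and the $k^{-2}$ terms sum to $\mathcal O(1/k)$. Hence, for a constant $c_*>0$,

$$q_T+k\sum_{j=0}^Tp_j+k\sum_{l=1}^T[D^{(l)}]_+\ge c_*.\tag{6}$$

The same argument applies with $\Lambda\circ\sigma$ in place of $\sigma$. After decreasing $c_*$, inequality (6) holds on both scales.

**Step 2: many paths are clean.** From now on, also average over the instance, a uniform block $\nu$, and uniform $b'$. The law of $U_{a'}\oplus a'$ does not depend on $a'$. Thus, for any fixed $\beta$,

$$\sum_{a'}\Pr[a'\text{ is active and }\beta\in U_{a'}]=\kappa\,\mathbb E|U_0|\le100k\kappa.$$

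The path of $a$ is independent of the data at other vertices. It therefore fails to be clean with probability at most $100k(k+1)\kappa\le1/2$. The expected number of clean paths is at least $\kappa2^k/2$.

Clean paths are vertex-disjoint, because each $U_a$ contains its own path. By (5),

$$\mathbb E\sum_{\text{clean paths}}k\sum_jp_j\le2^kk^{-3}=\frac{400\kappa2^k}{k}.\tag{7}$$

**Step 3: endpoints rarely find their sources.** Say that a run *visits* $a$ if one of its queries or its output has $u^\nu$ in the cell of $a$. Each run visits at most $N+1$ vertices of block $\nu$.

Fix an input and a seed. Until its first visit to $a$, a run receives no information about the activity or target of $a$. The event that it visits $a$ is therefore unchanged when those data change.

Given that $a$ is active, $\pi(a)$ is uniform and independent of all other data. So the run at $(\pi(a),b')$ visits $a$ with the same probability as the run at $(\beta,b')$, where $\beta$ is an independent uniform vertex. Summing over $a$ gives

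$$\mathbb E\sum_{a\text{ active}}\Pr[\text{the run at }(\pi(a),b')\text{ visits }a]\le\kappa(N+1).$$

A deep output is a visit, so

$$\mathbb E\sum_{\text{clean paths}}q_T\le2\kappa(N+1).\tag{8}$$

**Step 4: counting reversals.** Take $c$ small and $k_0$ large. By (7), (8) and Markov's inequality, the expected number of clean paths with $q_T+k\sum_jp_j\ge c_*/2$ is at most $\kappa2^k/4$.

By (6), some instance therefore has, on average over $(\nu,b')$, at least $\kappa2^k/4$ clean paths with

$$\sum_l[D^{(l)}]_+\ge\frac{c_*}{2k}$$

on both scales. Each such path contains a reversed edge. A block has $k2^{k-1}$ edges, and the blocks cover at least half of $[n]$. The reversed fraction is thus at least $\kappa/(4k)$, and both mean reversals are at least $c_*\kappa/(8k^2)$. □

### B.3 Proof of Corollary 1

Apply Theorem 1 with $k=\min\{n,\lceil(c/\gamma)^{1/4}\rceil-1\}$. Then $\epsilon\le1/(nk^C)$ and $\gamma<c/k^4$, so both alternatives are excluded. Hence $N>c2^k$. □

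### B.4 Proof of Theorem 2

Apply Lemma 3 to the inversion landscape. It gives

$$\bar\phi=\Lambda^{-1}(KM+K+3),\qquad\sigma(-1)=\Lambda^{-1}(M+1),\qquad\sigma(-M)=\Lambda^{-1}(2).$$

Since $\Lambda^{-1}(y)\sim(\tau/c_2)\log y$ as $y\to\infty$, we can fix $M$ so that

$$\sigma(-1)\ge(1-\eta/2)\bar\phi,\qquad\sigma(-M)\le\eta\bar\phi/2.\tag{9}$$

Fix $b$ and the seed. Call a vertex $a$ *typical* if $h(a)$ has at most $2n/K$ positive entries and

$$\langle b-a,h(a)\rangle\ge\|b-a\|_1-\eta n/6.$$

The left side has mean $\|b-a\|_1$. By Hoeffding's inequality, a fixed vertex is atypical with probability at most $2e^{-c'n}$, for a constant $c'>0$.

When the run first visits the cell of $a$, the vector $h(a)$ is independent of the earlier answers. All visited vertices, including the one containing the output, are therefore typical except with probability $2(N+1)e^{-c'n}$. This is at most $2^{-cn}$ for small $c$ and large $n$. By averaging, some fixed instance satisfies the same bound over $b$ and the seed.

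Suppose all visited vertices are typical and the output is $n^{-C}$-second-order stationary. By Lemmas 3(4) and 2, its coordinate $u$ lies within $n^{-4}$ of a vertex $a$ with $E_a(b)<0$. Typicality gives

$$\|b-a\|_1\le\eta n/3+1/2\le\eta n/2.$$

Also, $h(a)$ has at most $\eta n/2$ positive entries. Outside these two sets of indices, $h_i(a)=-1$ when $b_i=1$ and $h_i(a)=-M$ when $b_i=0$. Finally, $\phi_i(x_b)=\sigma(h_i(a))+o(1)$ uniformly in $i$, so (9) proves the claim. □

### B.5 Proof of Proposition 1

The weighted sum has the form (1), with $\Gamma(y)=c_1y$ and $\Lambda(y)=(c_2-c_1)y$. It is nonnegative, and it is $\mathcal O(m)$ at $x_0$. The proof of Lemma 5 uses only these facts.

For $\mathrm{Descend}$, use cubic regularization (Nesterov & Polyak, 2006). It never increases the objective. It reaches a $\delta'$-second-order stationary point in a number of steps polynomial in the Hessian's Lipschitz constant, the initial gap and $1/\delta'$. All gaps along the walk of Lemma 5 are $\mathcal O(m+S)$.

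Taking $\theta\equiv1$ gives $(c_2-c_1)\mathcal R\le Cm/S$, so $S=\mathcal O(m/\gamma)$ suffices. □

### B.6 Proof of Theorem 3

We analyze idealized solvers in which any inaccurate estimate from Lemma 4 is replaced by the true value. Suppose such a solver uses at most $Z$ estimates. Run the actual solver with failure probability $c\min\{\epsilon,\gamma\}/Z$ per estimate, and stop it if it exceeds the idealized budget. The two solvers agree except with probability $c\min\{\epsilon,\gamma\}$.

Since $\nabla\Phi_b$ and $\phi_1,\dots,\phi_n$ are bounded, this changes the guarantees by at most $\epsilon/2$ and $\gamma/4$. All idealized iterates lie within $\mathcal O(Z)$ of $x_0$, so each estimate costs $\mathrm{poly}(m,1/\epsilon,1/\gamma,\log Z)$ calls.

**Part (a).** Initialize a table with $x_b=\mathrm{Descend}(b,x_0)$ for every $b$. Keep estimates of all $\phi_i(x_b)$ to accuracy $\gamma/8$. Whenever the estimate of

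$$\phi_i(x_{b^{i\to1}})-\phi_i(x_{b^{i\to0}})$$

exceeds $\gamma/2$, swap the two table entries and apply $\mathrm{Descend}$ to both.

Before a swap, the true difference exceeds $\gamma/4$. By (1), the swap lowers $\sum_b\Psi_b(x_b)$ by at least $(c_2-c_1)\gamma/(4\tau)$. This sum is nonnegative and starts at $\mathcal O(m2^n)$. There are therefore $\mathcal O(m2^n/\gamma)$ swaps and $\mathcal O(2^n/\epsilon)$ descent steps.

At termination, every true difference is at most $3\gamma/4$. Return the entry for the requested preference. The law of the table does not depend on the request, which proves (a).

**Part (b).** Let $\bar\Lambda=\Lambda(\bar\phi)$, and let $Y$ be an integer chosen below. We construct $Y$ solvers by Lemma 5, each with $S=mY$. Let $D^j$ be the $\Lambda$-response of solver $j$, and put $\Sigma_j=D^1+\dots+D^j$. The first solver uses $\theta=0$.

Solver $j+1$ generates its coin for an edge as follows. It runs the uniform mixture of the first $j$ solvers $Y^2$ times at each endpoint, with fresh randomness. It forms the empirical $\Lambda$-response $\widehat D$ and tosses a coin of bias $[\widehat D]_+/\bar\Lambda$. The resulting overall bias $\theta$ satisfies

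$$\Big|\theta-\frac{[\Sigma_j]_+}{j\bar\Lambda}\Big|\le\frac1Y$$

at every edge. Since $|D^{j+1}|\le\bar\Lambda$, Lemma 5 yields

$$\langle[\Sigma_j]_+,D^{j+1}\rangle\le j\bar\Lambda\,\frac{C+\bar\Lambda}{Y}=\mathcal O(1).$$

Using $[a+d]_+^2\le([a]_++d)^2$, we get $\|[\Sigma_{j+1}]_+\|_2^2\le\|[\Sigma_j]_+\|_2^2+\mathcal O(1)$. The uniform mixture of all $Y$ solvers therefore has

$$\mathcal R_+^\Lambda\le\|[\Sigma_Y]_+\|_2/Y=\mathcal O(Y^{-1/2}).$$

Choose $Y=\mathcal O(\gamma^{-2})$ to make this at most $\gamma/2$. The recursion performs at most $(3mY^3)^Y$ walks. Each preference flip raises $\Psi$ by at most $\bar\Lambda$, so each walk takes $\mathcal O(Y/\epsilon)$ descent steps in total. This gives the stated cost. □

## C PROOFS OF THE LEMMAS

### C.1 Proof of Lemma 1

For any $\beta$, let $j=\sum_ld_{i_l}$. Since $\sum_ld_{i_l}(2l-1)\ge j^2$,

$$E_a(\beta,t)\ge-1-\frac jk+\frac{(t-j)^2}{k^2}+2\Pi_a(\beta,t),\tag{10}$$

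with equality when $\beta=v_j$. Hence $E_a\ge-2$, and $E_a<0$ implies $|t|<3k$ and $\Pi_a<1$.

If $\Pi_a<1$, then $d_i=0$ outside $\{i_1,\dots,i_T\}$. Moreover, $d_{i_l}=1$ for $l\le t-3$ and $d_{i_l}=0$ for $l\ge t+3$. So the string $(d_{i_l})$ consists of ones, then at most six arbitrary symbols, then zeros. This gives $|U_a|\le64(k+1)\le100k$.

The function $\Pi_a(v_j,\cdot)$ vanishes on $[j-2,j+2]$. It is nonincreasing to the left of $j$ and nondecreasing to the right. Thus $v_j\in U_a$, and

$$(t-j)\,\partial_tE_a(v_j,t)\ge2(t-j)^2/k^2.\tag{11}$$

Now let $\beta=v_j$ and $\|\nabla G_\beta(z)\|\le\delta$. Write $Q=Q_\beta(u,t)$. We have $Q\ge-2$ and $|Q|+\|\nabla Q\|=\mathcal O(k)$.

The derivative $\partial_\alpha G_\beta=P'(\alpha)+s'(\alpha)Q$ has absolute value at least $1$ when $|\alpha|\ge3$. Hence $|\alpha|<3$ and $|P'(\alpha)+Q|\le\delta$. The inverse of $P'$ is $1$-Lipschitz, so

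$$\alpha=[Q]_--k^{-13}[Q]_++\mathcal O(\delta)=[Q]_-+\mathcal O(\delta).$$

The other components of the gradient then give

$$\rho(u-\beta\odot s'(u))+[Q]_-\nabla_uQ=\mathcal O(k\delta),\qquad\rho t+[Q]_-\partial_tQ=\mathcal O(k\delta).\tag{12}$$

If $Q\ge0$, set $\mu=0$. If $Q<0$, then $u$ lies in the cell of an active $a'$ with $\beta\in U_{a'}$, and cleanliness forces $a'=a$. In that case write $\chi=\chi(u-a)$ and $E=E_a(\beta,t)<0$, and set $\mu=\chi^2|E|$. Equations (12) become

$$\rho(u-\beta)+54\chi^{5/3}E^2(u-a)=\mathcal O(k\delta),\qquad\rho t+\mu\,\partial_tE=\mathcal O(k\delta).\tag{13}$$

In both cases,

$$\ell_i(z)=\mu\,\partial_{\beta_i}E_a(\beta,t)+\mathcal O(\rho).\tag{14}$$

Call $z$ shallow if $\mu\le k^{-3}$. The required bound then follows from (14).

Otherwise call $z$ deep. The second equation in (13) gives $\partial_tE=\mathcal O(k^{-4})$. By (11), $|t-j|=\mathcal O(k^{-2})$, and therefore $|E|=1+j/k+\mathcal O(k^{-6})$. Next, $\chi^{5/3}E^2\ge\mu|E|\ge k^{-3}/2$, so the first equation gives $\|u-a\|=\mathcal O(k^{-4})$. It follows that $\mu=1+j/k+\mathcal O(k^{-4})$.

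For $l\in\{j,j+1\}\cap[T]$ we have $|t-l|\le2$. The coefficient of $d_{i_l}$ in $E_a$ is then $-1/k+\mathcal O(k^{-2})$. Since $\partial_{\beta_{i_l}}d_{i_l}=1-2a_{i_l}$, equation (14) gives the stated formula.

Finally, let $j=0$, so that $\beta=a$. If $Q\ge0$, then (12) gives $\|u-a\odot s'(u)\|+|t|=\mathcal O(k^{-3})$. All $|u_i|$ are then below $3$, so $u=a+\mathcal O(k^{-3})$. This makes $Q<0$, a contradiction. Thus (13) applies. By (11), the two terms in each of its equations point in the same direction. Hence $\|u-a\|+|t|=\mathcal O(k^{-3})$ and $\mu\ge1/2$, so $z$ is deep. □

### C.2 Proof of Lemma 2

Suppose $u$ is at distance at least $1/3$ from every vertex. Then $\nabla G_b=\rho(u-b\odot s'(u))$, which forces $\|u-b\|\le\delta/\rho$, a contradiction.

Hence $v=u-a$ has norm $r<1/3$ for some vertex $a$. Put $\xi=1-9r^2$ and $E=E_a(b)$. Since $E\in\mathbb Z+\frac12$, we have $|E|\ge1/2$. Differentiation gives

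$$\nabla G_b=\rho(u-b)-54E\xi^2v,\qquad\nabla^2G_b=(\rho-54E\xi^2)I+1944E\xi\,vv^\top.$$

If $a=b$, then $E<0$ and $r\le\delta/\rho=n^{-4}$, as claimed.

If $a\ne b$, then $\|u-b\|\ge2/3$. The gradient bound gives

$$\rho/2\le54|E|\xi^2r\le2\rho\sqrt n,\qquad\text{and so}\qquad54|E|\xi^2\ge3\rho/2.\tag{15}$$

If $E>0$, directions orthogonal to $v$ have curvature at most $-\rho/2<-\delta$. Thus $E<0$, and the curvature along $v$ is

$$\rho+54|E|\xi^2(1-36r^2/\xi).$$

If $\xi\le1/2$, then $r^2\ge1/18$, and this curvature is at most $\rho-9\rho/2<-\delta$. Hence $\xi>1/2$, and (15) gives $r=\mathcal O(\rho\sqrt n)\le n^{-4}$. □

### C.3 Proof of Lemma 3

The radial derivative of $V$ is at least $2k^{-C}\|z\|$, while the other terms of (2) have polynomially bounded gradients. So there is a radius $1\le R\le k^C$, depending only on the admissibility bounds, beyond which every $G^\nu_\beta$ has radial derivative at least $1$. Define

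$$W(z)=\Omega(\|z\|-R),\qquad\Omega(r)=\sinh[r]_+-[r]_+.$$

We have $\Omega'\ge\Omega\ge[r]_+^3/6$. The derivatives of $W$ of order at most three are $\mathcal O(1+W)$, the third in the almost-everywhere sense.

Set $\phi_i=\sigma(\ell_i)$ for $i\in[n]$, and set $\phi_0=(\tau/c_1)\log H$, where

$$H=C_0n+\sum_\nu(V+\ell_0^\nu+W)(z^\nu)-\sum_{i=1}^n\Gamma(\phi_i).$$

For a large constant $C_0$, we have $H\ge n+\sum_\nu(V+W)(z^\nu)$ and $H(0)=\mathcal O(n)$. With $y_i^0=0$, this proves properties 1 and 2.

The first two derivatives of $H$ are bounded almost everywhere by $k^CH$. So is the third if $V$ is quadratic. The corresponding derivatives of every $\phi_i$ are therefore bounded by $k^C$. Rescaling $x=k^Cz$, with a sufficiently large exponent, gives the claimed Lipschitz constants.

Put $F^\nu=G^\nu_{b^\nu}+W$. By (1),

$$\Psi_b=C_0n+(L+1)\|b\|_1+\sum_\nu F^\nu(z^\nu).$$

Inside the ball of radius $R$ we have $F^\nu=G^\nu_{b^\nu}$. Outside it, $\|\nabla F^\nu\|\ge1+W$. Since $W$ grows at least cubically, $V\le k^C+W$. Hence $F^\nu\le k^C+2\|\nabla F^\nu\|$ everywhere.

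Let $g=\|\nabla_z\Psi_b\|$. By Cauchy–Schwarz, $\Psi_b\le nk^C+2\sqrt n\,g$, and therefore

$$\|\nabla_z\Phi_b\|\ge\frac{\tau g}{nk^C+2\sqrt n\,g}.\tag{16}$$

The right side increases with $g$. Every block counted by $J$ has $\|\nabla F^\nu\|>\delta$, so $g\ge\delta\sqrt J$. Substituting this bound, using $J\le n$, and rescaling proves property 3.

For property 4, a sufficiently small inverse-polynomial gradient forces $g\le\delta$ by (16). Then $\|z\|<R$ and $\Psi_b\le n^C$. At such a point,

$$\nabla_z^2\Phi_b=\tau\frac{\nabla^2G_b}{\Psi_b}-\tau\frac{\nabla G_b\nabla G_b^\top}{\Psi_b^2}\preceq\tau\frac{\nabla^2G_b}{\Psi_b}.$$

Thus $\nabla_x^2\Phi_b\succeq-n^{-C}I$, with $C$ large enough, implies $\nabla^2G_b\succeq-\delta I$. □

### C.4 Proof of Lemma 4

We use two known consequences of Assumption 1. First, $y_i^*$ and $\nabla\phi_i$ are Lipschitz (Ghadimi & Wang, 2018). Second, for $\lambda$ above a constant, let $y_{i,\lambda}$ minimize $g_i(x,\cdot)+f_i(x,\cdot)/\lambda$. Then $\|y_{i,\lambda}-y_i^*\|=\mathcal O(1/\lambda)$, and

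$$\nabla_xf_i(x,y_{i,\lambda})+\lambda\big[\nabla_xg_i(x,y_{i,\lambda})-\nabla_xg_i(x,y_i^*)\big]=\nabla\phi_i(x)+\mathcal O(1/\lambda)\tag{17}$$

(Kwon et al., 2023; Anonymous, 2027, Lemma 1).

Take $\lambda=\Theta(1/\iota)$. Both inner problems are smooth and strongly convex with constant parameters. Their minimizers lie within $\mathcal O(1+\|x-x_0\|)$ of $y_i^0$. Constant-step gradient descent with batches of size $\mathcal O(\iota^{-4})$ reaches root-mean-square error $\mathcal O(\iota^2)$ in logarithmically many steps.

Mini-batch evaluation of $f_i$ and of (17) then estimates $\phi_i(x)$ and $\nabla\phi_i(x)$ with root-mean-square error $\mathcal O(\iota)$. The median trick, with $\mathcal O(\log(m/p))$ independent repetitions, makes all these estimates accurate with probability $1-p$. The estimated softmax weights are then correct up to factors $e^{\mathcal O(\iota)}$. This gives $\nabla\Phi_b$ to accuracy $\mathcal O(\iota)$, and rescaling $\iota$ proves the first claim.

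The function $\Phi_b$ is $L_\Phi$-smooth for a constant $L_\Phi$. The routine $\mathrm{Descend}$ computes an estimate $\hat g$ of its gradient to accuracy $\sqrt\epsilon/8$. It stops if $\|\hat g\|\le\sqrt\epsilon/2$, and otherwise moves to $x-\hat g/L_\Phi$.

Each step lowers $\Phi_b$ by at least $\epsilon/(16L_\Phi)$. Since $\Psi_b\ge m$, it lowers $\Psi_b$ by at least $cm\epsilon$. At termination, $\|\nabla\Phi_b\|^2\le25\epsilon/64$. □

### C.5 Proof of Lemma 5

Consider the Markov chain that picks a uniform $i$ and flips $b_i$ with probability $\theta_i(b)$. Its transition matrix is symmetric.

On input $b$, draw $t$ uniformly from $\{0,\dots,S-1\}$ and run the chain for $t$ steps from $b$. List the states in reverse order as $b^{(0)},\dots,b^{(t)}=b$. Set

$$x^{(0)}=\mathrm{Descend}(b^{(0)},x_0),\qquad x^{(j)}=\mathrm{Descend}(b^{(j)},x^{(j-1)}),$$

and return $x^{(t)}$.

Now consider the same recursion run forward from a uniform $b^{(0)}$. By symmetry, for each $t$ the solver's output has the conditional law of $x^{(t)}$ given $b^{(t)}=b$. In the forward process, (1) gives

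$$\Psi_{b^{(t+1)}}(x^{(t+1)})\le\Psi_{b^{(t)}}(x^{(t)})+\sum_i\big(b_i^{(t+1)}-b_i^{(t)}\big)\Lambda(\phi_i(x^{(t)})).$$

Given $b^{(t)}$, the next flip is independent of $x^{(t)}$. The last sum therefore has expectation $-\frac12\langle\theta,D^{\Lambda,t}\rangle$, where $D^{\Lambda,t}$ is the response of the solver with walk length $t$.

Sum over $t=0,\dots,S-1$ and use $\Psi\ge0$. This yields

$$\frac S2\langle\theta,D^\Lambda\rangle\le\max_b\Psi_b(x_0)\le Cm.\qquad\square$$
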